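\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ed}{\operatorname{ed}}

\title{Approximate Reconstruction of Positive-Entropy Ergodic Sources over Noisy Duplication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nanopore sequencing is modelled by channels that duplicate each input a random number of times and then add noise. We prove that every finite-alphabet stationary ergodic source of positive entropy rate can be reconstructed to within expected edit distance $\epsilon m$ from a number of independent reads that does not grow with the length $m$. We assume i.i.d.\ durations of finite variance and memoryless noise with linearly independent output laws. Independent deletions with any probability below one are also allowed. The number of reads depends on the source, the channel and $\epsilon$, but the decoder needs only the channel and a lower bound on the entropy rate. The main step is to show that positive entropy rate forces a positive information rate for a single read. This rate has no polynomial lower bound in the signal-to-noise ratio that is uniform over sources, even for sources of nearly maximal entropy on the binary symmetric channel with geometric duplications.
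\end{abstract}

\section{Introduction}
A nanopore sequencer holds each part of a DNA strand in its pore for a random time and records noisy samples of the current. McBain, Saunderson and Viterbo \cite{MSV} studied the resulting \emph{noisy duplication channel} and proved that the information rate of an ergodic Markov source is achievable; see also \cite{MV}. Their theorem does not say when this rate is positive, or what can be recovered by reading a strand several times. Sequencers rely on repeated reads in practice, so a basic question is whether the number of reads must grow with the length of the strand.

Most earlier work on this question concerns the deletion channel. A constant number of reads recovers a uniformly random string up to a small fraction of edits \cite{CP,CDLSS}, and recovers specially designed codewords exactly \cite{BLS}. Exact recovery of an arbitrary string needs superpolynomially many reads \cite{OAI}, and quasipolynomially many suffice \cite{BVW}. For one read, positivity of the information rate of uniform inputs at every deletion probability below one was conjectured in \cite{PIW} and proved by Jeong and Pernice \cite{JP}. Sun \cite{Sun} extended it to i.i.d.\ inputs with noise. These results on random inputs use the independence of the symbols.

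We replace independence by positive entropy. Our main result, Theorem~\ref{thm:rec}, gives approximate reconstruction from a constant number of reads for every stationary ergodic source of positive entropy rate, over every channel of Section~\ref{sec:ch}. It requires no Markov property, mixing rate or encoding. The proof has two parts. Theorem~\ref{thm:info} shows that these channels cannot reduce a positive entropy rate to a zero information rate. Section~\ref{sec:rec} then uses this information to align the reads without knowing the source. Theorem~\ref{thm:slow} shows that the information rate can be smaller than any fixed power of the signal-to-noise ratio. We make no claim of computational efficiency.

Several ingredients come from earlier work. We use genie-aided markers as in \cite{MSV}, and correlations over shifted blocks as in \cite{JP,Sun}. Squaring the length scale by multiplying statistics is the strategy of \cite{BVW}. There the statistics weaken at each scale, whereas here entropy improves them until one read is enough. Aligning reads and then estimating locally is the usual plan for random strings \cite{HPPZ,CP,CDLSS}.

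\subsection{Noisy duplication channel}\label{sec:ch}
The inputs $X_\ell$ are levels in an alphabet $\X$ of finite size $q$. The channel has three independent stages.
\begin{enumerate}
\item Each $X_\ell$ is replaced by $K_\ell\ge1$ copies, where the durations $K_\ell$ are i.i.d.\ and $\E[K^2]<\infty$. Call the resulting sequence $Z$.
\item Each sample of $Z$ is deleted independently with probability $d\in[0,1)$.
\item Each remaining sample passes through memoryless noise $W$. The $q$ laws $W(\cdot|a)$ are linearly independent.
\end{enumerate}
The output $Y$ is called a \emph{read}. We write $T_\ell$ for the number of output samples produced by $X_1^\ell$, and $\mu=(1-d)\E[K]$.

Taking $d=0$ and $X_\ell=f(S_\ell)$ for a Markov chain $\{S_\ell\}$ gives the model of \cite{MSV}. Taking $K=1$ and no noise gives the deletion channel. The condition on $W$ holds for the binary symmetric channel (BSC) with crossover probability $p\ne1/2$. It also holds for distinct real levels in any additive noise, since a characteristic function is nonzero near the origin.

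Some finite quantisation of the output preserves linear independence. It suffices to prove Theorems~\ref{thm:info} and~\ref{thm:rec} after quantising, so we take the output alphabet to be finite. Logarithms are natural.

\subsection{Information rates}
A stationary source $\mathbb X=\{X_\ell\}_{\ell\in\mathbb Z}$ has entropy rate $H(\mathbb X)$ and information rate $I(\mathbb X;\mathbb Y)=\lim_m\frac1mI(X_1^m;Y)$. In such expressions $Y$ is a read of the displayed input block. The limit exists by subadditivity. Define
\[
J_n=I(X_1^n;Y\mid X_{\le0}).
\]

\begin{lemma}\label{lem:mark}
(a) For every stationary source and every $n$,
\[
nI(\mathbb X;\mathbb Y)\ge J_n-\log\big(e(1+\mu n)\big).
\]
(b) Given any law of $X_1^m$, concatenate independent copies with a uniformly random phase. The resulting source is stationary and ergodic, with $H(\mathbb X)=H(X_1^m)/m$ and $I(\mathbb X;\mathbb Y)\le I(X_1^m;Y)/m$.
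\end{lemma}
\begin{proof}
(a) Let $O_i$ be the output of the $i$-th block of $n$ inputs. Since $H(O_i|O_1^{i-1})\ge H(O_i|X_{\le(i-1)n})$, we have $I(X_1^{jn};O_1^j)\ge jJ_n$. Hiding the block boundaries loses at most $jH(T_n)\le j\log(e(1+\mu n))$.

(b) Revealing the phase changes neither rate. Revealing the output block boundaries can only add information, and it leaves independent uses of the length-$m$ channel.
\end{proof}

\section{Positive information rates}

\subsection{A single read}
For the BSC, Mrs.\ Gerber's lemma \cite{WZ} bounds the information from below in terms of the input entropy alone. A qualitative form of this bound survives the loss of synchronisation.

\begin{theorem}[Entropy forces information]\label{thm:info}
Fix a channel as in Section~\ref{sec:ch}. For every $\eta>0$ there is an $A<\infty$ such that, for every $m$ and every law of $X_1^m$,
\begin{equation}\label{eq:main}
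H(X_1^m)\le\eta m+A\,I(X_1^m;Y).
\end{equation}
In particular, for every $h>0$ there is a $\gamma(h)>0$ such that all stationary sources with $H(\mathbb X)\ge h$ have $I(\mathbb X;\mathbb Y)\ge\gamma(h)$.
\end{theorem}

Appendix~\ref{app:B} contains the complete proof. Its steps are as follows.

\begin{proof}[Proof sketch]
We construct a score that compares a candidate input with a read. After averaging over the noise, the score is at least $1$ for the true input with constant probability. It has size $\delta$ for a resampled input, and is never below $-\delta$. Its second moment over the noise is at most $\delta^{-a}$.
\begin{itemize}
\item \textbf{Initial score:} Inverting the noise on a short block gives a score with some finite exponent $a$.
\item \textbf{Pooling:} We sum the score over about $1/\delta$ shifts. This covers the timing drift of about $1/\delta^2$ blocks. Averaging over those blocks multiplies the noise variance by about $\delta$.
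\item \textbf{Powering:} An even symmetric polynomial in the block scores raises both $\delta$ and the variance to a large power. This makes $\delta$ small relative to the new length, so we can pool again. Each round lowers $a$ by $1/2$.
\item \textbf{Markers:} At $a=1/2$, the pooled score gives a test that carries more information than a marker costs. Lemma~\ref{lem:mark} finishes the proof.\qedhere
\end{itemize}
\end{proof}

\subsection{Multiple reads}
Let $Y^1,Y^2,\ldots$ be reads that are independent given the input.

\begin{corollary}\label{cor:multi}
With $\eta$ and $A$ as in Theorem~\ref{thm:info}, every law of $X_1^m$ satisfies
\[
H(X_1^m\mid Y^1,\ldots,Y^N)\le\Big(\eta+\frac{A\log q}{N}\Big)m .
\]
\end{corollary}
\begin{proof}
For $0\le j<N$, apply \eqref{eq:main} to the posterior given $j$ reads. This bounds the left side by $\eta m+A\,I(X_1^m;Y^{j+1}|Y^1,\ldots,Y^j)$. These $N$ mutual informations sum to at most $m\log q$.
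\end{proof}

\section{Reconstruction from a constant number of reads}\label{sec:rec}

Small equivocation does not by itself give an estimate of the input, because the remaining candidates may be far apart. We now construct an estimate. Let $\ed(x,x')$ be the least number of insertions and deletions that turn $x$ into $x'$.

\begin{theorem}[Reconstruction]\label{thm:rec}
Fix a channel as in Section~\ref{sec:ch} and $h>0$. There are randomised decoders $\hat X_{m,N}$, acting on $N$ reads of $X_1^m$ and depending only on the channel and $h$, such that every stationary ergodic source with $H(\mathbb X)\ge h$ satisfies
\[
\lim_{N\to\infty}\ \limsup_{m\to\infty}\ \frac1m\,\E\big[\ed(\hat X_{m,N},X_1^m)\big]=0 .
\]
\end{theorem}

The proof uses two lemmas. The first recognises when several reads are at the same input position. The second recovers the input that follows this position.

\subsection{Aligning the reads}
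Put $H=H(\mathbb X)$, $c=\gamma(h)/4$ and
\[
E_s=\limsup_{n}\tfrac1nH(X_1^n|Y^1,\ldots,Y^s).
\]
Theorem~\ref{thm:info} gives $E_1\le H-4c$. By Corollary~\ref{cor:multi}, there is an even $r$, depending only on the channel and $h$, such that
\begin{equation}\label{eq:gap}
E_1+E_{r/2}\le H-2c .
\end{equation}

Write $P(x)$ for the probability of a word under the source. Let $\mathsf M$ be a mixture, with positive weights, of all stationary finite-order Markov laws with positive rational transition probabilities. Almost surely,
\begin{gather}
P(X_{1-b}^0)=e^{-Hb+o(b)},\quad \mathsf M(X_{1-b}^0)\ge e^{-Hb-o(b)},\label{eq:smb}\\
P(X_{1-L}^L)\le e^{o(L)}\min_{|j|<L}\mathsf M(X_{1-L}^j)\,\mathsf M(X_{j+1}^L).\label{eq:cut}
\end{gather}
Indeed, the Shannon--McMillan--Breiman theorem holds along these intervals \cite{OW}. Some component $Q$ of $\mathsf M$ has cross-entropy rate arbitrarily close to $H$. The ergodic theorem applies to $\log Q$, and $Q(u)Q(v)\ge c_QQ(uv)$ for a constant $c_Q>0$.

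For each $b$ we define two laws on $r$-tuples of strings.
\begin{itemize}
\item The \emph{aligned law} $\mathsf A_b$ is the law of $r$ reads of one word of length $b$ drawn from $\mathsf M$.
\item For the \emph{split law} $\mathsf S_b$, put $L=30rb$. Choose uniformly a nonempty proper subset $\I\subset\{1,\ldots,r\}$, an integer $|j|<L$, and two indices in $\{0,\ldots,b^2\}$ for each read. Draw independent words of lengths $L+j$ and $L-j$ from $\mathsf M$. The reads in $\I$ read the first word and the others read the second. Keep the part of each read between its two indices.
\end{itemize}
Thus $\mathsf S_b$ is an average of $b^{O(1)}$ laws, each of which is a product across some $\I$ and its complement.

Consider $r$ two-sided reads of $\mathbb X$. Let $T^i_\ell$ be the index of the last sample of read $i$ produced by $X_{\le\ell}$, with $T_0^i=0$. A tuple of times $(t_1,\ldots,t_r)$ \emph{passes at scale $b$} if each read $i$ has a window $y^i$, ending at $t_i$ and of length at most $2\mu b$, such that $\mathbf y=(y^1,\ldots,y^r)$ satisfies
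\[
\mathsf A_b(\mathbf y)>e^{cb}\,\mathsf S_b(\mathbf y).
\]
This test does not involve the law of the source.

\begin{lemma}[Alignment]\label{lem:align}
Let the source be stationary and ergodic with $H\ge h$. Almost surely, for all sufficiently large $b$:
\begin{enumerate}
\item[(i)] the tuple $(0,\ldots,0)$ passes at scale $b$;
\item[(ii)] no tuple with $\max_i|t_i|\le20r\mu b$ and $\max_it_i-\min_it_i\ge5r\mu b$ passes at scale $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x=X_{1-b}^0$ and let $\mathbf y$ be its $r$ reads. Their lengths are eventually at most $2\mu b$. Fix $0<\theta<c/4$.

For a nonempty set $\I$ of reads and a block length $n$, define a guessing rule $R_\I(x|\mathbf y^\I)$ as follows. Choose a phase $\varphi\in\{0,\ldots,n-1\}$ uniformly, and cut $(-b,-\varphi]$ from the right into blocks of length $n$. Guess the output lengths of the last $\varphi$ inputs from a fixed law of full support. Guess the output length of each block in each read from the law of $T_n$. Draw each block from its posterior given the pieces so cut out, and draw the fewer than $2n$ remaining symbols uniformly.

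The negative log-probability of guessing correctly on a block is a nonnegative stationary ergodic function of its position. Its mean is $H(X_1^n|Y^\I)+|\I|H(T_n)$. The best phase costs no more than the average phase. Hence, for a large fixed $n$, the ergodic theorem gives eventually
\[
R_\I(x|\mathbf y^\I)\ge e^{-(E_{|\I|}+\theta)b}.
\]
For any law $Q$, Markov's inequality shows that
\[
Q(\mathbf y^\I)R_\I(x|\mathbf y^\I)\le e^{\theta b}P(x)\,\P(\mathbf y^\I|x)
\]
except with probability $e^{-\theta b}$. Apply this to both factors of every component of $\mathsf S_b$. One factor involves at least $r/2$ reads and the other at least one. By Borel--Cantelli and \eqref{eq:gap}, eventually
\[
\mathsf S_b(\mathbf y)\le P(x)^2\,\P(\mathbf y|x)\,e^{(H-2c+4\theta)b}.
\]
Also $\mathsf A_b(\mathbf y)\ge\mathsf M(x)\P(\mathbf y|x)$. By \eqref{eq:smb}, the ratio $\mathsf A_b(\mathbf y)/\mathsf S_b(\mathbf y)$ is at least $e^{(2c-4\theta-o(1))b}$, which proves (i).

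(ii) When the times are sorted, two consecutive ones differ by at least $5\mu b$. The strong law gives $\max_{|\ell|\le L}|T_\ell^i-\mu\ell|=o(b)$. So for some $\I$ and $j$, the windows in $\I$ come from $X_{1-L}^j$ and the others come from $X_{j+1}^L$. They are therefore extracted from the actual reads by one of the choices defining $\mathsf S_b$.

Fix such a choice. Restrict to the event that \eqref{eq:cut} holds with factor $e^{cb/2}$, which eventually occurs. On this event the law of the extracted tuple is at most $e^{cb/2}b^{O(1)}\mathsf S_b$. Moreover $\mathsf S_b\{\mathsf A_b>e^{cb}\mathsf S_b\}\le e^{-cb}$. A union bound over the choices gives probability at most $b^{O(1)}e^{-cb/2}$, which is summable.
\end{proof}

\subsection{Reading after a stopping time}
Fix an integer $B$ and an infinite input $x$ with infinitely many runs. Stop a read of $x$ at a bounded stopping time $\tau\ge1$ of its samples. Let $Z^+$ be the part of $Z$ after the sample that became $Y_\tau$. The first run of $Z^+$ ends with the copies of some input $x_{j^*}$. Let $\mathcal E$ be the event that this run has length at most $\sqrt B$, and put
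\[
\pi(v)=\P\big(\mathcal E,\ x_{j^*+1}^{j^*+B}=v\big),\qquad v\in\X^B .
\]

\begin{lemma}[Local estimation]\label{lem:local}
There are an integer $N_B$ and an estimator $\hat\pi$, depending only on $B$ and the channel, with the following property. Given the $N_B$ samples after $\tau$ in each of $N_B$ independent reads, we have $\|\hat\pi-\pi\|_1\le1/10$ with probability at least $1-1/B$.
\end{lemma}
\begin{proof}
Since $\tau$ is a stopping time, the later output is $Z^+$ passed through fresh deletions and noise. The map from the law of $Z^+$ to the law of this output is weakly continuous on a compact space. It is injective, being a composition of stages that are injective by Lemma~\ref{lem:read}(b). Its inverse is therefore uniformly continuous. Consequently, empirical frequencies of output prefixes estimate any fixed finite marginal of $Z^+$ to any accuracy, uniformly in its law.

Let $\kappa$ be the least possible duration, and let $v^{(\kappa)}$ be $v$ with each symbol repeated $\kappa$ times. For $v,v'\in\X^B$, let $\Pi(v,v')$ be the probability that duplicating $v$ gives a string that begins with $v'^{(\kappa)}$. This is positive when $v=v'$. Whenever it is positive, the run symbols of $v'$ form a prefix of those of $v$, and each change of symbol in $v'$ occurs no earlier than the corresponding change in $v$. This relation is a partial order, so $\Pi$ is triangular and invertible.

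The durations after $j^*$ are independent of $j^*$ and $\mathcal E$. Hence $\sum_v\pi(v)\Pi(v,v')$ is the probability that $\mathcal E$ holds and the first run of $Z^+$ is followed by $v'^{(\kappa)}$. This is determined by a fixed finite marginal of $Z^+$. Inverting $\Pi$ gives the estimator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $B=B(N)\to\infty$ slowly enough that $N\ge r-1+N_B$. Put $b_0=\lceil B^{1/8}\rceil$ and $G=\lceil\mu B\rceil$. Reads $1,\ldots,r-1$ serve as references.

\textbf{The decoder.} Choose a uniformly random residue class modulo $G$. Its members $t\in[m^{3/4},\mu m-m^{3/4}]$ are the \emph{targets}.

For each target $t$, stop each non-reference read at the first time $t_r$ for which there are reference times $t_1,\ldots,t_{r-1}$ such that:
\begin{itemize}
\item $|t_1-t|\le b_0$, and $|t_i-t|\le m^{2/3}$ for all $i\le r$;
\item $(t_1,\ldots,t_r)$ passes at every scale $b\in[b_0,m^{0.7}]$.
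\end{itemize}
If there is no such time, stop at $\lfloor t+m^{2/3}\rfloor$. Given the source and the references, this is a stopping time, so Lemma~\ref{lem:local} gives an estimate $\hat\pi$. Choose $\hat v_t\in\X^B$ whose edit ball of radius $2\sqrt B$ has the largest $\hat\pi$-mass. Output the concatenation of the words $\hat v_t$. Its length is at most $m$ for large $m$.

By Kolmogorov's inequality, each read satisfies
\begin{equation}\label{eq:clock}
\max_{1\le\ell\le m}|T_\ell^i-\mu\ell|\le m^{0.6}
\end{equation}
with probability $1-o(1)$ as $m\to\infty$. When all reads do, the decoder uses only samples produced by $X_1^m$. We may therefore analyse it on two-sided reads.

\textbf{Good positions.} Let read $r$ stand for any non-reference read, and put $D_0=(20r\mu+4)b_0$. Call an input position $\ell$ \emph{good} if the following hold.
\begin{enumerate}
\item[G1.] With times measured from $(T_\ell^1,\ldots,T^r_\ell)$, both conclusions of Lemma~\ref{lem:align} hold for all $b\ge b_0$.
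\item[G2.] In read $1$, the input $X_\ell$ produces at most $b_0$ samples. The sample $G$ places after any of them comes from a position within $B^{2/3}$ of $\ell+B$.
\item[G3.] If read $r$ is stopped anywhere within $D_0$ of $T_\ell^r$, then $\mathcal E$ holds and $|j^*-\ell|\le\sqrt B$.
\end{enumerate}
The probability $\eta_B$ that $\ell$ is not good does not depend on $\ell$, and it tends to $0$ as $B\to\infty$. For G1 this is Lemma~\ref{lem:align}, and for G2 it is Chebyshev's inequality. For G3, the samples in question come from positions within $B^{1/4}$ of $\ell$ with high probability. The source is ergodic and not constant, so with high probability a run ends between $\ell+B^{1/4}$ and $\ell+2B^{1/4}$. The durations of all these positions have total mean $O(B^{1/4})$.

Call $\ell$ \emph{reliable} if it is good with conditional probability at least $0.9$, given the source and the channel randomness of the references. A position is unreliable with probability at most $10\eta_B$.

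\textbf{Reliable targets.} Suppose that the references satisfy \eqref{eq:clock}, and that sample $t$ of read $1$ comes from a reliable position $\ell$. With conditional probability at least $3/4$, position $\ell$ is good and read $r$ satisfies \eqref{eq:clock}. The true tuple $(T_\ell^i)_i$ then meets the stopping conditions, so the decoder stops at a passing tuple.

Let $D=\max_i|t_i-T_\ell^i|$ for that tuple. We have $|t_1-T^1_\ell|\le2b_0$ and $D\le2m^{2/3}$. If $D\ge D_0$, put $b=\lceil D/(20r\mu)\rceil$, which lies in $[b_0,m^{0.7}]$. The offsets $t_i-T_\ell^i$ have absolute value at most $20r\mu b$ and range at least $D/2\ge5r\mu b$. This contradicts G1. So $D<D_0$, and G3 applies.

It follows that $\pi$ gives mass at least $3/4$ to the ball of radius $2\sqrt B$ about $X_{\ell+1}^{\ell+B}$. With probability at least $1-1/B$, the ball about $\hat v_t$ then has $\pi$-mass at least $0.55$. The two balls meet, so
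\[
\ed(\hat v_t,X_{\ell+1}^{\ell+B})\le4\sqrt B .
\]
By G2, the word $\hat v_t$ shares a subsequence of length $B-O(B^{2/3})$ with the input between this target and the next.

\textbf{Counting.} There are $\mu m/G-o(m)$ targets. Each time is a target with probability at most $1/G$. By Cauchy--Schwarz, the expected number of targets that come from unreliable positions $\ell\le m$ is at most $(m/G)\sqrt{10\eta_B\E[K^2]}$.

The input intervals between successive targets are disjoint. Hence $\hat X_{m,N}$ and $X_1^m$ have a common subsequence of expected length $m(1-O(\sqrt{\eta_B}+B^{-1/3}))-o(m)$. Their edit distance is at most twice the shortfall from $m$. Letting $m\to\infty$ and then $N\to\infty$ proves the theorem.
\end{proof}

\subsection{BSC with geometric duplications}
Take $d=0$, $\P(K=j)=(1-p_d)p_d^{j-1}$, and a BSC with $\beta=1-2p$. Without duplications, Mrs.\ Gerber's lemma guarantees a rate of order $\beta^2$ at any fixed positive entropy rate. With duplications, no power of $\beta$ is guaranteed.

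\begin{theorem}[No polynomial bound]\label{thm:slow}
Fix $0<p_d<1$ and an integer $r\ge1$. For each small $\beta>0$ there is a stationary ergodic binary source such that, as $\beta\to0$,
\[
H(\mathbb X)=\log2-o(1),\qquad I(\mathbb X;\mathbb Y)=O(\beta^{r/2}).
\]
\end{theorem}
\begin{proof}
We match moments by pigeonhole, in the spirit of \cite{DS}. Put $n=\lfloor\beta^{-1/2}\rfloor$, $G_j=n^{(8r)^{j-r-4}}$ and $w_j=\lceil G_j^{2r}\rceil$, so that $G_{j+1}=G_j^{8r}$. Let $D$ be a large constant.

The \emph{signature} of $x\in\{\pm1\}^n$ consists of its first and last $\lceil\sqrt n\rceil$ symbols and the integers
\[
\sum_{\ell\in J}\ell^e\,x_{\ell+a_1}\cdots x_{\ell+a_s}.
\]
Here $1\le j\le r+2$, and $J$ runs over a partition of $[1,n]$ into intervals of length $w_j$, the last possibly shorter. Also $e\le2D$, $s\le r$ and $0=a_1\le\cdots\le a_s\le rG_j$, with $x_\ell=0$ for $\ell>n$. There are $O(n/G_1)$ such integers, each of size $n^{O(1)}$. So a set $\mathcal C$ of $2^{n-o(n)}$ strings shares one signature.

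For $S=\{t_1<\cdots<t_s\}\subseteq[1,\tau]$, define
\begin{align*}
M_x(S,\tau)&=\E\Big[\mathbf 1\{T_n=\tau\}\prod_{t\in S}Z_t\Big]\\
&=(1-p_d)\!\sum_{\ell_1,\ldots,\ell_s}\prod_{i=1}^sx_{\ell_i}\prod_{i=0}^s\rho_{t_{i+1}-t_i}(\ell_{i+1}-\ell_i).
\end{align*}
Here $(t_0,\ell_0)=(1,1)$ and $(t_{s+1},\ell_{s+1})=(\tau,n)$, and $\rho_g$ is the $\mathsf{Bin}(g,1-p_d)$ mass function.

If $s\le r$, there is a $j\le r+2$ such that no gap $t_{i+1}-t_i$ lies in $(G_j,G_{j+1}]$. Fix the increments of $\ell_i$ across the short gaps. This groups the indices into clusters. The two end clusters involve only recorded symbols. Every other cluster has one free position, which we restrict to an interval $J$.

By Fourier inversion, the $D$-th differences of $\rho_g$ are $O(g^{-D/2})$. Newton interpolation therefore replaces each long-gap factor by a polynomial of degree less than $D$, with error $O((w_j/\sqrt{G_{j+1}})^D)=O(G_1^{-D})$. The resulting sum is determined by the signature. For large $D$, it follows that $M_x(S,\tau)$ varies by $O(n^rG_1^{-D})=O(n^{-r-1})$ over $\mathcal C$.

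An output $y\in\{\pm1\}^\tau$ has probability
\[
2^{-\tau}\sum_S\beta^{|S|}M_x(S,\tau)\prod_{t\in S}y_t .
\]
Lengths $\tau>2\mu n$ have exponentially small total probability. For the other lengths $\tau\beta=O(1/n)$, and $|M_x(S,\tau)|\le\P(T_n=\tau)$. So the sets with $|S|>r$ contribute $O(n^{-r})$ in total variation. All strings in $\mathcal C$ thus have output laws within $O(n^{-r})$ of each other.

For $X_1^n$ uniform on $\mathcal C$, we can therefore couple $X_1^n$, with error probability $O(n^{-r})$, to a copy that is independent of $Y$. Fano's inequality gives $I(X_1^n;Y)/n=O(n^{-r})$. Now apply Lemma~\ref{lem:mark}(b).
\end{proof}

Since $N$ reads carry at most $N$ times the information of one, these sources need $\Omega(\beta^{-r/2})$ reads for reconstruction to a small fixed accuracy.

\section{Conclusion}
For the channels of Section~\ref{sec:ch}, a stationary source has a positive information rate exactly when its level sequence has a positive entropy rate. If such a source is also ergodic, then a number of reads independent of the length recovers it to any fixed relative edit distance. Our proofs give no useful bound on that number, and Theorem~\ref{thm:slow} rules out a uniform bound that is polynomial in the inverse signal-to-noise ratio. We have not treated efficient decoding, sources of zero entropy, or durations of infinite variance.

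\appendices

\section{Preliminary lemmas}

\begin{alemma}\label{lem:dup}
Inequality \eqref{eq:main} holds when there are no deletions and no noise.
\end{alemma}
\begin{proof}
As in \cite{Mitz}, we describe the input by its runs. Let $V_1,\ldots,V_m$ be its (symbol, length) pairs, padded with a dummy pair of length $0$. The output runs $\tilde V_j$ arise from these through a memoryless channel with distinct rows.

We claim that for some $A$, every law of a pair $V$ with finite mean length $\bar r$ satisfies
\[
H(V)\le\tfrac\eta2(1+\bar r)+A\,I(V;\tilde V).
\]
Otherwise, take violating laws with $A\to\infty$. Since $H(V)\le\log(e(q+1)(1+\bar r))$, their means are bounded and $I(V;\tilde V)\to0$. A subsequence converges. By lower semicontinuity its limit carries no information, so it is a point mass. The bounded means then force $H(V)\to0$, which contradicts $H(V)>\eta/2$.

Apply the claim to $V_j$ given $V_1^{j-1}$ and sum over $j$. The lengths sum to $m$, and $\sum_jI(V_j;\tilde V_j|V_1^{j-1})\le I(X_1^m;Y)$.
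\end{proof}

An \emph{elementary stage} is either the noise $W$ or independent deletion with probability at most $1/3$. Stages 2 and 3 of our channel are a finite composition of elementary stages. Inverting deletions by signed weights is a known device \cite{Smooth}. The next lemma also keeps the sign correct after conditioning on how much input has been consumed.

\begin{alemma}[Signed reading]\label{lem:read}
For each elementary stage there is a constant $\Gamma$ such that the following holds for every $b\ge2$. A receiver with private randomness can sequentially convert the output of an infinite string $z$ into letters $\xi_1,\xi_2,\ldots$ from a finite set, with these properties.

(a) The string $z$ is cut into hidden blocks $U_1,U_2,\ldots$, and $\xi_i$ is computed from the output of $U_i$. Given the blocks, the letters are independent, and the law of $\xi_i$ depends only on $U_i$. The block lengths are i.i.d., with a law not depending on $z$, and
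\[
\E|U_1|\ge b,\quad\E|U_1|^2=O(b^2),\quad\P(|U_1|>b^3)\le e^{-\Omega(b^2)}.
\]

(b) There is a function $\omega:\mathbb N\to[0,8]$, vanishing below $b$, with $\E\,\omega(|U_1|)=1$. For every $F:\X^b\to[0,1]$ there is an $\hat F$ with $|\hat F|\le\Gamma^b$ and
\[
\E[\hat F(\xi_1)\mid U_1=u]=\omega(|u|)F(u_1^b).
\]
In particular, $\E\hat F(\xi_1)=F(z_1^b)$.
\end{alemma}
\begin{proof}
For noise, take blocks of length $b$, let $\xi_i$ be their outputs, and set $\omega(b)=1$. Linear independence gives functions $\chi_a$ with $\sum_y\chi_a(y)W(y|a')=\mathbf 1\{a=a'\}$. Put $\hat F(y)=\sum_uF(u)\prod_t\chi_{u_t}(y_t)$.

For deletion with probability $d\le1/3$, begin each block by tossing a fair coin. On heads, read output samples and mark each with probability $(1-2d)/(1-d)$, until $b$ are marked. Let $v$ be the marked word and $j$ the number of unmarked samples read. Set
\[
\hat F=2(-1)^j(1-2d)^{-b}F(v).
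\]
On tails, set $\hat F=0$. In both cases continue reading, and end the block after each further sample with probability $1/b$. The letter records the coin and, on heads, $v$ and the parity of $j$.

The final phase consumes a geometric number $G$ of symbols of $z$, with parameter $(1-d)/b$. The marking phase consumes a negative binomial number with mean at most $3b$. This gives (a).

During marking, a symbol of $z$ is deleted with probability $d$, read but unmarked with probability $d$, and marked with probability $1-2d$. The first two cases cancel in the signed expectation. Therefore
\[
\E[\hat F(\xi_1)\mathbf 1\{|U_1|=n\}]=F(z_1^b)\,\P(G=n-b).
\]
Take $\omega(n)=\P(G=n-b)/\P(|U_1|=n)$. Since $\P(|U_1|=n)\ge\frac12\P(G=n)$, we have $\omega\le2(1-1/b)^{-b}\le8$.
\end{proof}

\begin{alemma}\label{lem:conc}
Let $D_\ell$, for finitely many $\ell\ge0$, be Hilbert-space valued functions of $X_{\le\ell+k}$. Suppose that $\E[D_\ell|X_{\le\ell}]=0$, $\|D_\ell\|\le\alpha$ and $\sum_\ell\E[\|D_\ell\|^2|X_{\le\ell}]\le v^2$. Then
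\[
\P\Big(\Big\|\sum_\ell D_\ell\Big\|>2k^4(v+\alpha)\ \Big|\ X_{\le0}\Big)\le2ke^{-k^3}.
\]
\end{alemma}
\begin{proof}
Each residue class modulo $k$ gives a martingale. By Bernstein's inequality in Hilbert space \cite{Pin}, its sum has norm at least $t$ with probability at most $2\exp(-t^2/(2v^2+2\alpha t/3))$. Take $t=2k^3(v+\alpha)$.
\end{proof}

\begin{alemma}\label{lem:sym}
Let $s$ be even and let $e_s$ be the elementary symmetric polynomial of degree $s$. There is a constant $C_s$ such that, if $\sum_ia_i=S$ and $\sum_ia_i^2\le\varepsilon^2$, then
\[
|s!\,e_s(a)-S^s|\le\tfrac12S^s+C_s\varepsilon^s .
\]
\end{alemma}
\begin{proof}
Expand $s!\,e_s$ in power sums by Newton's identities. For $j\ge2$ we have $|\sum_ia_i^j|\le\varepsilon^j$. The left side is therefore at most $s!\max_{2\le j\le s}|S|^{s-j}\varepsilon^j$. Consider separately $|S|\ge2s!\,\varepsilon$ and $|S|<2s!\,\varepsilon$.
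\end{proof}

\section{Proof of Theorem \ref{thm:info}}\label{app:B}

\textbf{Reduction to one stage.} Let $\mathsf R$ be a noiseless channel that repeats each input an i.i.d.\ number $K\ge0$ of times, with mean $\mu_0>0$ and finite variance. Assume that $\mathsf R$ satisfies \eqref{eq:main}. We prove \eqref{eq:main} for $\mathsf R$ followed by one elementary stage. Deletions preserve the class of such repeat channels, so the theorem follows by induction from Lemma~\ref{lem:dup}.

Fix $h>0$. We will find an $n$ such that $I(\mathbb X;\mathbb Y)\ge1/n$ for every stationary source with $H(\mathbb X)\ge h$. By Lemma~\ref{lem:mark}(b), this gives \eqref{eq:main} with $\eta=h$ and $A=n\log q$. All asymptotics below are as $b\to\infty$ and are uniform over these sources. Notation introduced here is local to this appendix.

\vspace{2mm}
\textbf{A stationary clock.} Let $Z$ consist of $R$ copies of $X_0$ followed by $\mathsf R(X_1X_2\cdots)$, where $R$ is independent and $\P(R=j)=\P(K>j)/\mu_0$ for $j\ge0$. This is the stationary delay of the renewal process, and $\E R<\infty$.

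Apply Lemma~\ref{lem:read} to $Z$. Let $\Lambda_j$ be the input position that produced the last symbol of $U_j$, with $\Lambda_0=0$. Write $\sigma$ for the shift. The timing is stationary and independent of the source, so
\begin{equation}\label{eq:stat}
(\sigma^{\Lambda_j}X,U_{j+1},U_{j+2},\ldots)\ \overset{\mathrm{law}}{=}\ (X,U_1,U_2,\ldots).
\end{equation}
Put $\nu=\E|U_1|/\mu_0=\Theta(b)$. Chebyshev's inequality for the block lengths and the durations, with Markov's inequality for $R$, gives
\begin{equation}\label{eq:drift}
\P(|\Lambda_j-\nu j|>w)=O(b^2j/w^2+1/w).
\end{equation}
Let $\U$ be the set of strings whose length is a possible block length of at most $b^3$. Then $\log|\U|=O(b^3)$ and $\P(U_i\notin\U)\le e^{-\Omega(b^2)}$.

\vspace{2mm}
\textbf{Scores.} A \emph{score of length $k$} is a bounded function $\phi_X$ of $k$ letters that depends measurably on $X_{\le k}$. For $u\in\U^k$, let $\E_u$ average over the letters given $U_1^k=u$, with the index $X$ held fixed. Write $f_X(u)=\E_u\phi_X$. We consider the following conditions, the first three holding almost surely for all $u\in\U^k$:
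\begin{enumerate}
\item[S1.] $-\delta\le f_X(u)\le k$;
\item[S2.] $\E[f_X(u)^2\mid X_{\le0}]\le\delta^2$;
\item[S3.] $\E_u[\phi_X^2]\le V$;
\item[S4.] $\P(U_1^k\in\U^k,\ f_X(U_1^k)\ge1)\ge c$.
\end{enumerate}
Call $a$ \emph{attainable} if, for every integer $p\ge1$, there are constants $\Delta,c>0$ with the following property. For all large $b$, with $\delta=e^{-\Delta b}$ and $V=\delta^{-a}$, there is an integer $k\in[b^2,\delta^{-1/p}]$ such that each source has a score of length $k$ satisfying S1--S4.

\vspace{2mm}
\textbf{Some integer is attainable.} Put $b'=\lfloor b/(2\mu_0)\rfloor$. Apply \eqref{eq:main} for $\mathsf R$, conditionally on the past and with $\eta=h/2$. For some constant $\gamma>0$, this gives
\[
I(X_1^{b'};\mathsf R(X_1^{b'})\mid X_{\le0})\ge2\gamma b .
\]
Let $\imath(X;z)$ be the corresponding conditional information density, set to $-\infty$ for impossible $z$. For the true output, $\imath\le-\log\P(X_1^{b'}|X_{\le0})$, so $\E(\imath-b'\log q)_+\le1$. Therefore
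\[
2\gamma b\le\gamma b+\P(\imath\ge\gamma b)\,b'\log q+1,
\]
and $\P(\imath\ge\gamma b)$ is bounded below. For each fixed $z$, in contrast, $\P(\imath(X;z)\ge\gamma b\mid X_{\le0})\le e^{-\gamma b}$.

For $v\in\X^b$, let $F_X(v)$ indicate that some substring $z$ of $v$ has $\imath(X;z)\ge\gamma b$. Take $\phi_X=2\hat F_X(\xi_1)$ and $k=b^2$. Then $0\le f_X\le16$ and
\[
\E[f_X(u)^2|X_{\le0}]\le256(b+1)^2e^{-\gamma b}.
\]
So S1 and S2 hold with $\delta=e^{-\gamma b/3}$. Since $\phi_X^2\le4\Gamma^{2b}$, condition S3 holds for a fixed positive integer $a$.

With probability $1-o(1)$, the word $Z_1^b$ contains $\mathsf R(X_1^{b'})$. Independently, $\omega(|U_1|)\ge1/2$ with probability at least $1/16$. This gives S4.

\vspace{2mm}
\textbf{Pooling.} Suppose that $a$ is attainable, and take scores with $p\ge100$. Set
\[
w=\Big\lfloor\frac1{k\delta}\Big\rfloor,\quad M=\Big\lfloor\frac{w^2}{k^3}\Big\rfloor,\quad k'=w^2,\quad\varepsilon=k^{15}\delta .
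\]
Centre the score as $\bar\phi_X=\phi_X-\E[\phi_X|X_{\le0}]$, and let $\bar f_X(u)=\E_u\bar\phi_X$. By S2, $|\bar f_X-f_X|\le\delta$. Condition S2 persists, and S3 holds with $4V$.

For $0\le i<M$, define
\[
\mathcal W_i=\{\ell\ge0:|\ell-\nu ik|\le w\},\qquad\psi_i=\sum_{\ell\in\mathcal W_i}\bar\phi_{\sigma^\ell X},
\]
and $g_i(u)=\E_u\psi_i$. These depend only on $X_{\le k'}$, because $\nu Mk+w+k\le k'$. We apply $\psi_i$ to the letters $\xi_{ik+1}^{ik+k}$. For $u\in\U^{k'}$, write $u^{(i)}=u_{ik+1}^{ik+k}$ and
\[
S_X(u)=\frac1M\sum_{i<M}g_i(u^{(i)}).
\]
We need three facts.

First, let $\mathcal G$ be the event, determined by $X_{\le k'}$, that for all $i<M$ and $u\in\U^k$,
\begin{equation}\label{eq:good}
|g_i(u)|\le k^6,\qquad\E_u[\psi_i^2]\le M\varepsilon V.
\end{equation}
Apply Lemma~\ref{lem:conc} to $g_i(u)$ with $\alpha=2k$ and $v^2=3w\delta^2\le1$. Apply it also to $\psi_i$ in $L^2(\E_u)$, with $\alpha=2\sqrt V$ and $v^2=12wV$, and note that $k^{10}w\le M\varepsilon$. There are $M|\U|^k=e^{o(k^3)}$ pairs $(i,u)$. Hence $\P(\mathcal G)=1-o(1)$.

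Second, for each fixed $u\in\U^{k'}$,
\begin{equation}\label{eq:null}
\P(|S_X(u)|>\varepsilon\mid X_{\le0})\le2ke^{-k^3}.
\end{equation}
To see this, write $MS_X(u)=\sum_\ell D_\ell$, where
\[
D_\ell=\sum_{i:\,\ell\in\mathcal W_i}\bar f_{\sigma^\ell X}(u^{(i)}).
\]
Each $D_\ell$ has at most $w$ terms. So $|D_\ell|\le2kw$, and Minkowski's inequality gives $\E[D_\ell^2|X_{\le\ell}]\le w^2\delta^2\le1$. There are at most $w^2$ values of $\ell$. Lemma~\ref{lem:conc} with $v=w$ proves \eqref{eq:null}, since $k^6w/M\le\varepsilon$.

Third, the true blocks satisfy
\begin{equation}\label{eq:signal}
\P\big(\mathcal G,\ U_1^{k'}\in\U^{k'},\ S_X(U_1^{k'})\ge c/3\big)\ge c/3.
\end{equation}
Call $i$ a hit if $\Lambda_{ik}\in\mathcal W_i$, $U^{(i)}\in\U^k$ and $f_{\sigma^{\Lambda_{ik}}X}(U^{(i)})\ge1$. By \eqref{eq:stat}, \eqref{eq:drift} and S4, each $i$ is a hit with probability at least $c-o(1)$. So the fraction of hits is at least $c/2$ with probability at least $c/2-o(1)$.

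Since $k'=e^{O(b)}$, all $k'$ blocks lie in $\U$ except with probability $e^{-\Omega(b^2)}$. In that case S1 gives $g_i(U^{(i)})\ge-6w\delta\ge-6/k$ for every $i$, and $g_i(U^{(i)})\ge1-\delta-6/k$ for every hit. This proves \eqref{eq:signal}.

\vspace{2mm}
\textbf{Powering.} We show that if $a\ge1$ is attainable, then so is $a-1/2$. Given a target integer $p'$, put $s=4p'$ and pool with $p\ge\max\{100(a+1),4s\}$. Define a score of length $k'$ by
\[
\phi'_X=\mathbf 1_{\mathcal G}\cdot4(3/c)^s\,s!\,e_s\Big(\frac{\psi_0}M,\ldots,\frac{\psi_{M-1}}M\Big).
\]
Under $\E_u$ the $\psi_i$ are independent, and $e_s$ is multilinear. The mean $f'_X(u)$ is therefore the same expression with $g_i(u^{(i)})$ in place of $\psi_i$. Below, $C$ denotes constants that do not depend on $b$.

On $\mathcal G$ we have $\sum_i(g_i/M)^2\le k^{12}/M\le\varepsilon^2$. Lemma~\ref{lem:sym} and \eqref{eq:good} give
\[
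-C\varepsilon^s\le f'_X(u)\le Ck^{6s}\le k'.
\]
Combining Lemma~\ref{lem:sym} with \eqref{eq:null} gives
\[
\E[f'_X(u)^2|X_{\le0}]\le C\varepsilon^{2s}+2k(k')^2e^{-k^3}\le C\varepsilon^{2s}.
\]
Combining it with \eqref{eq:signal} gives S4 with constant $c/3$.

For S3, use the expansion
\[
e_s(\psi)=\sum_{|\mathcal J|\le s}e_{s-|\mathcal J|}\big((g_i)_{i\notin\mathcal J}\big)\prod_{i\in\mathcal J}(\psi_i-g_i),
\]
whose terms are orthogonal under $\E_u$. By \eqref{eq:good}, and since $a\ge1$ implies $\varepsilon V\ge k^{12}$,
\[
\E_u[(\phi'_X)^2]\le C\sum_{j=0}^s(\varepsilon V)^jk^{12(s-j)}\le C(\varepsilon V)^s.
\]

Now put $\theta=16/p$ and $\delta'=\delta^{s(1-\theta)}$. Since $\varepsilon\le\delta^{1-15/p}$, we have $C\varepsilon^s\le\delta'$ for large $b$. Since $\theta(a+1/2)\le1/2$,
\[
C(\varepsilon V)^s\le\delta^{-s(a-1+\theta)}\le(\delta')^{-(a-1/2)}.
\]
Finally, $b^2\le k'\le\delta^{-2}\le(\delta')^{-1/p'}$. So $a-1/2$ is attainable. After finitely many rounds, $a=1/2$ is attainable.

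\vspace{2mm}
\textbf{A test that pays for its markers.} Pool once more, with $a=1/2$ and $p=100$. Then $\varepsilon V\le\delta^{1/3}$. Put $t=c/20$ and
\[
\tilde S_X=\frac1M\sum_{i<M}\psi_i\,\mathbf 1\{|\psi_i|\le M\varepsilon V/t\}.
\]
Fix an index $X$ in $\mathcal G$ and blocks $u\in\U^{k'}$. By \eqref{eq:good}, truncation changes each mean by at most $t$. Bernstein's inequality over the letters then shows that
\begin{equation}\label{eq:bern}
|\tilde S_X-S_X(u)|\le2t
\end{equation}
except with probability $2\exp(-t^2\delta^{-1/3}/4)$.

Let $n=k'$. The following test takes a candidate input and a read of $X_1^n$. It simulates the output of the initial $R$ copies of $X_0$, prepends this to the read, and forms the first $Mk$ letters. It rejects if the read runs out. Otherwise it accepts when the candidate lies in $\mathcal G$ and its value of $\tilde S$ is at least $c/6$.

By \eqref{eq:drift}, the read runs out with probability $o(1)$. By \eqref{eq:signal} and \eqref{eq:bern}, the true input is accepted with probability $P_1\ge c/4$.

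Now let the candidate $X'$ share the past $X_{\le0}$, with its future resampled independently given that past. Conditionally on the past and the true blocks, \eqref{eq:null} applies to $X'$. Since $\varepsilon+2t<c/6$, acceptance requires a block outside $\U$, the exceptional event in \eqref{eq:null}, or a failure of \eqref{eq:bern}. So $X'$ is accepted with probability $P_0\le e^{-\Omega(b^2)}$.

The relative entropy between the two joint laws of candidate and read is $J_n$. Data processing gives
\[
J_n\ge P_1\log(1/P_0)-\log2=\Omega(b^2).
\]
The marker cost in Lemma~\ref{lem:mark}(a) is $O(\log n)=O(b)$. For one sufficiently large $b$, every stationary source with $H(\mathbb X)\ge h$ therefore has $I(\mathbb X;\mathbb Y)\ge1/n$. \hfill$\square$

\end{document}
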